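\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A short convergence proof for a numerical scheme\\ for the quantile hedging problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

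\begin{abstract}
We give a short proof that the Piecewise Constant Policy Timestepping (PCPT) schemes of B\'en\'ezet, Chassagneux and Reisinger for quantile hedging converge. The control set is finite and the payoff is bounded and continuous. The non-linear driver is continuous, Lipschitz in all variables but time, non-increasing in wealth and zero at the null position. As in their work, the discrete-time scheme is treated for a general Lipschitz diffusion, and the finite difference scheme for the one-dimensional Black--Scholes model, with non-zero controls and a condition linking the time and space steps. We apply the maximum principle directly to each implicit step, and identify the boundary values in the probability variable with a square-root penalty. No regularisation of the driver, discrete barrier or BSDE estimate is needed.
\end{abstract}

\section{Introduction}

This paper concerns the convergence of the numerical method proposed by B\'en\'ezet, Chassagneux and Reisinger \cite{BCR} for the \emph{quantile hedging price} in a non-linear market. This price, studied by F\"ollmer and Leukert \cite{FL99}, is the least initial capital with which a claim can be covered with a prescribed probability $p$.

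Let $W$ be a $d$-dimensional Brownian motion. The log-prices $X$ and the wealth $Y$ produced by a strategy $\nu$ follow
\[
\ud X_t=\mu(X_t)\ud t+\sigma(X_t)\ud W_t,\qquad
\ud Y_t=-f(t,X_t,Y_t,\nu_t)\ud t+\nu_t\cdot\ud W_t ,
\]
and the claim is $g(X_T)$. Bouchard, Elie and Touzi \cite{BET09} turn $p$ into a state variable, a martingale in $[0,1]$ whose volatility $a\in\R^d$ is a control. Write
\[
z=(x,p)\in\cO:=\R^d\times[0,1],\qquad \zeta=(t,z)\in Q:=[0,T]\times\cO,\qquad
\Sigma_a(x):=\begin{pmatrix}\sigma(x)\\ a^\top\end{pmatrix}.
\]
For a smooth function $\varphi$ and $y\in\R$, set
\begin{equation}\label{G}
G^a\varphi(\zeta,y):=-\partial_t\varphi-\mu\cdot D_x\varphi
-\tfrac12\Tr\big[\Sigma_a^\top D_z^2\varphi\,\Sigma_a\big]
-f\big(t,x,y,\Sigma_a^\top D_z\varphi\big).
\end{equation}
The operator $G^0$ contains no derivative in $p$. The super-replication price $V(t,x)$ is the bounded continuous viscosity solution of $G^0=0$ with $V(T,\cdot)=g$. For a non-empty set $K\subset\R^d$, consider
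\begin{align}
\cH_K:=\sup_{a\in K}\frac{G^a}{1+|a|^2}&=0 &&\text{in }[0,T)\times\R^d\times(0,1),\label{pde}\\
u(t,x,p)&=pV(t,x) &&\text{if } t=T \text{ or } p\in\{0,1\}.\label{bc}
\end{align}
The starting point of \cite{BCR}, taken from \cite{BET09,BC17}, is that the quantile hedging price solves this problem with $K=\R^d$. When $K$ is finite, \eqref{pde} is equivalent to $\max_{a\in K}G^a=0$, and we denote the bounded continuous solution by $v_K$. It is called $v_n$ in \cite{BCR}.

The method of \cite{BCR} has three stages.
\begin{enumerate}
\item The controls are restricted to a finite set $K$.
\item On each time step, one semilinear equation $G^a=0$ is solved for each $a\in K$, and the minimum is taken. This is the PCPT scheme.
\item In the Black--Scholes model, each of these equations is replaced by an implicit finite difference step on a grid adapted to $a$, followed by linear interpolation.
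\end{enumerate}
The two theorems of \cite{BCR}, Theorems 2.1 and 3.1, state that the schemes of stages 2 and 3 converge to $v_K$.\footnote{Numbers and comparisons refer to the 2019 preprint of \cite{BCR}. According to its abstract, the journal version follows the same approach and adds non-monotone schemes for linear drivers. These are not considered here.}

Piecewise constant policies were analysed by Krylov \cite{Kry99} and by Barles and Jakobsen \cite{BJ07}. Reisinger and Forsyth \cite{RF16} allow control-dependent grids, and Dumitrescu, Reisinger and Zhang \cite{DRZ18} allow non-linear drivers. Both of the latter papers go through a switching system with a positive switching cost. For quantile hedging in a linear market, B\'en\'ezet, Nefzaoui-Blanchard and Pulido \cite{BNP26} recently obtained rates for control truncation and PCPT. Their estimates cover neither non-linear drivers nor stage 3.

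The proofs in \cite{BCR} check the hypotheses of Barles and Souganidis \cite{BS91} for the solution operator of one step. For stage 3, consistency is obtained by mollifying $f$, constructing discrete sub- and supersolutions and estimating the influence of the boundary (Proposition 3.3, Lemmas 3.2--3.4 and Proposition 3.7 there). The condition \eqref{bc} is obtained from barriers, which require a gradient bound and a separate convergence result for the scheme on $\{p=1\}$ (Propositions 3.4 and 6.3). Stage 2 is handled by BSDE estimates (Lemmas 2.2 and 2.3). We reprove both theorems, under hypothesis (H) below, by replacing these arguments with two observations.

The first is that the solution of a step need not be expanded. We maximise its difference with the test function and read the equation at the maximum point. One chain of inequalities, \eqref{chain}, gives the viscosity inequality and also shows that this point converges to the right place.

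The second is that on the faces $p=0$ and $p=1$ both schemes simply use the control $a=0$. Their limits therefore satisfy a differential inequality there too. A penalty $\psi(p)$ with $\psi\psi''=-(\psi')^2$ turns it into the equation $G^0=0$ for the traces, which gives \eqref{bc}.

Several ingredients are borrowed. Half-relaxed limits are due to Barles and Perthame \cite{BP87} and were applied to schemes in \cite{BS91}. Implicit equations are tested at their own extrema in \cite{RF16}, for the components of the switching system, and our use of almost-maximum points is in the spirit of the treatment of resolvents in \cite{FK06}. Penalties for which $(\psi')^2/|\psi''|$ is small were used in \cite{BET09} to find the boundary values of the price itself. The contraction in Lemma \ref{le:step} is Oberman's \cite{Ob06}. The comparison principle is standard, and we prove it in the appendix from the Crandall--Ishii lemma. No lemma of \cite{BCR} is used.

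Section \ref{se:pcpt} gives a convergence criterion, applies it to stage 2 and then lets $K$ fill $\R^d$. Section \ref{se:fd} treats the fully discrete scheme, and uses nothing from Section \ref{se:pcpt} beyond (H) and Section \ref{ss:crit}.

\paragraph{Notations}
We abbreviate upper and lower semi-continuous to usc and lsc. A subsolution $u$ of $G^a=0$ satisfies $G^a\varphi(\zeta,u(\zeta))\le0$ at each local maximum $\zeta$ of $u-\varphi$ with $\varphi$ smooth, and likewise for supersolutions and for other operators. Extrema are relative to the domain and may occur at the initial time $\tau$. For continuous solutions this adds no requirement, as one sees by adding $\pm\epsilon/(t-\tau)$ to $\varphi$.

For bounded $u$, it is enough to consider maxima that are strict and global, with $\varphi\to+\infty$ as $|x|\to\infty$. Indeed, if the maximum is at $\zeta_0$, one can multiply $\varphi$ by a cut-off and add $C|\zeta-\zeta_0|^4$. We call such a maximum \emph{proper}, and define proper minima symmetrically.

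\section{Convergence of the discrete-time scheme}\label{se:pcpt}

We assume the following throughout.
\begin{enumerate}
\item[(H)(i)] The functions $\mu$ and $\sigma$ are Lipschitz continuous, and $g$ is bounded and continuous.
\item[(ii)] The function $f(t,x,y,\nu)$ is continuous, $L$-Lipschitz in $(x,y,\nu)$ and non-increasing in $y$, and $f(t,x,0,0)=0$.
\end{enumerate}
In particular $G^a\varphi(\zeta,y)$ is non-decreasing in $y$. The set $K$ is finite and non-empty, unless stated otherwise.

\begin{Remark}
This is the hypothesis (H) of \cite{BCR}, except that $g$ need not be Lipschitz and that we spell out the continuity of $f$ in time. The latter is part of the setting in the introduction of \cite{BCR}, and it is needed because the finite difference scheme samples $f$ at the grid times. The functions $V$ and $v_K$ are unique by Proposition \ref{pr:comp}. Their existence is not used in the proofs of the two theorems, which construct them as limits.
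\end{Remark}

\subsection{A convergence criterion}\label{ss:crit}

\begin{Definition}\label{de:rel}
A bounded usc function $u$ on $Q$ is a \emph{relaxed subsolution} if, whenever $\varphi$ is smooth and $u-\varphi$ has a local maximum at $\zeta=(t,x,p)\in Q$, one of the following holds:
\begin{enumerate}[(a)]
\item $t=T$ and $u(\zeta)=pg(x)$;
\item $\max_{a\in K}G^a\varphi(\zeta,u(\zeta))\le0$;
\item $p\in\{0,1\}$ and $G^0\varphi(\zeta,u(\zeta))\le0$.
\end{enumerate}
A \emph{relaxed supersolution} is defined in the same way, with lsc functions, local minima and reversed inequalities.
\end{Definition}

Let $Q_k\subset Q$ be closed sets such that every point of $Q$ is the limit of a sequence $\zeta_k\in Q_k$. Let $u_k:Q_k\to\R$ be continuous, uniformly bounded and equal to $pg(x)$ at $t=T$. Their half-relaxed limits are
\[
\overline u(\zeta):=\limsup_{k\to\infty,\;Q_k\ni\zeta'\to\zeta}u_k(\zeta'),\qquad
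\underline u(\zeta):=\liminf_{k\to\infty,\;Q_k\ni\zeta'\to\zeta}u_k(\zeta').
\]

\begin{Proposition}\label{pr:crit}
If $\overline u$ is a relaxed subsolution and $\underline u$ is a relaxed supersolution, then $u_k\to v_K$ uniformly on compact sets.
\end{Proposition}

\begin{proof}
We write Steps 1 and 2 for $u=\overline u$. For $\underline u$, change the sign of the penalties and reverse the inequalities. We only use that, where (a) fails, $G^b\varphi\le0$ for some $b\in K\cup\{0\}$.

\smallskip\noindent
1. \emph{We have $u(T,x,p)\le pg(x)$.} Fix $z_0\in\cO$ and $n\ge1$. For $\lambda>0$, let $\zeta=(t,x,p)$ maximise $u-\varphi$ over $Q$, where $\varphi=n|z-z_0|^2+\lambda(T-t)$. Then
\[
n|z-z_0|^2\le2|u|_\infty,\qquad u(T,z_0)\le u(\zeta).
\]
Hence $G^b\varphi(\zeta,u(\zeta))\ge\lambda-C_n$ for all $b\in K\cup\{0\}$, with $C_n$ independent of $\lambda$. For $\lambda>C_n$, (a) must hold, so $u(T,z_0)\le pg(x)$. Now let $n\to\infty$.

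\smallskip\noindent
2. \emph{For $e\in\{0,1\}$, the trace $u(\cdot,\cdot,e)$ is a subsolution of $G^0=0$ in $[0,T)\times\R^d$.} Let $u(\cdot,\cdot,e)-\phi$ have a proper maximum $m$ at $(t_0,x_0)$, where $t_0<T$ and $\phi=\phi(t,x)$. Put $\zeta_0=(t_0,x_0,e)$ and
\[
\psi_n(p):=\sqrt{n|p-e|+1/n}.
\]
Since $\psi_n^2$ is affine and positive on $[0,1]$, $\psi_n$ is smooth there and $\psi_n\psi_n''=-(\psi_n')^2$. Thus, for every $b\in\R^d$ and with the same arguments $(\zeta,y)$ on both sides,
\begin{equation}\label{sqrt}
G^b(\phi+\psi_n)\;\ge\;G^0\phi+\frac{|b\psi_n'|^2}{2\psi_n}-L|b\psi_n'|
\;\ge\;G^0\phi-\frac{L^2}{2}\psi_n .
\end{equation}
Let $\zeta_n=(t_n,x_n,p_n)$ maximise $u-\phi-\psi_n$ over $Q$. Comparing with $\zeta_0$ gives
\[
(u-\phi)(\zeta_n)-\psi_n(p_n)\ge m-n^{-1/2}.
\]
So $x_n$ and $\psi_n(p_n)$ are bounded, and therefore $p_n\to e$. As $u$ is usc and the maximum $m$ is strict, the same inequality yields $\zeta_n\to\zeta_0$, $u(\zeta_n)\to u(\zeta_0)$ and $\psi_n(p_n)\to0$. For large $n$ we have $t_n<T$, so (a) fails at $\zeta_n$, and \eqref{sqrt} gives
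$G^0\phi(\zeta_n,u(\zeta_n))\le\frac{L^2}2\psi_n(p_n)$. In the limit, $G^0\phi(\zeta_0,u(\zeta_0))\le0$.

\smallskip\noindent
3. By Steps 1 and 2 and Proposition \ref{pr:comp}(ii), $\overline u\le\underline u$ on the two faces. For $t<T$ and $0<p<1$, only (b) can hold, so Proposition \ref{pr:comp}(i) gives $\overline u\le\underline u$ on $Q$. Hence $\overline u=\underline u$ is a continuous solution of \eqref{pde}, and $u_k$ converges to it uniformly on compact sets. Its terminal value is $pg(x)$. Its traces solve $G^0=0$ with terminal values $0$ and $g$, so they are $0$ and $V$. This is \eqref{bc}.
\end{proof}

To check the criterion we use the usual fact about half-relaxed limits. It has a symmetric version for $\underline u$.

\begin{Lemma}\label{le:max}
Let $\overline u-\varphi$ have a proper maximum $m$ at a point $\zeta_0$ where (a) fails. Then, along a subsequence:
\begin{enumerate}[(i)]
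\item $m_k:=\max_{Q_k}(u_k-\varphi)\to m$, and $m_k$ is not attained at $t=T$;
\item if $\zeta_k\in Q_k$ and $(u_k-\varphi)(\zeta_k)\to m$, then $\zeta_k\to\zeta_0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Take a subsequence realising $\overline u(\zeta_0)$, so that $\liminf m_k\ge m$. A sequence with $\liminf(u_k-\varphi)(\zeta_k)\ge m$ is bounded, and $\overline u-\varphi\ge m$ at its cluster points. It therefore converges to $\zeta_0$. This gives (ii) and, applied to maximisers, $m_k\to m$. If infinitely many maximisers had $t=T$, then (a) would hold at $\zeta_0$.
\end{proof}

\subsection{The PCPT scheme}

Let $\pi=\{0=t_0<\dots<t_\kappa=T\}$, $h_j=t_{j+1}-t_j$ and $|\pi|=\max_jh_j$. The scheme of \cite[Section 2.2]{BCR} starts from $v_{K,\pi}(T,x,p)=pg(x)$ and sets, for $j=\kappa-1,\dots,0$,
\[
v_{K,\pi}:=\min_{a\in K}w^{j,a}\quad\text{on }[t_j,t_{j+1}]\times\cO .
\]
Here $w^{j,a}$ is the bounded continuous function which equals $v_{K,\pi}$ at $t_{j+1}$, which solves $G^a=0$ for $t<t_{j+1}$ and $0<p<1$, and whose traces on the two faces solve $G^0=0$. These semilinear solutions are the data of the scheme. They are given by the classical BSDE representation, with $p+a\cdot(W_\cdot-W_t)$ stopped when it leaves $(0,1)$, see \cite{DP97}. We use only the properties just listed.

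\begin{Theorem}\label{th:pcpt}
Assume (H) and let $K\subset\R^d$ be finite. Then $v_{K,\pi}\to v_K$ uniformly on compact sets as $|\pi|\to0$.
\end{Theorem}

\begin{proof}
The constants $|g|_\infty$ and $-|g|_\infty$ are a supersolution and a subsolution of each equation $G^b=0$. So $|w^{j,a}|\le|g|_\infty$, by Proposition \ref{pr:comp} and backward induction. Let $u_k=v_{K,\pi_k}$ and $Q_k=Q$, where $|\pi_k|\to0$. We check the hypothesis of Proposition \ref{pr:crit}.

Take $\varphi,\zeta_0,m_k$ as in Lemma \ref{le:max}. Let $(\hat t,\hat z)$ be a maximiser of $u_k-\varphi$ with the largest possible time, say $\hat t\in[t_j,t_{j+1})$. Fix $a\in K$ and put
\[
h=h_j,\qquad w=w^{j,a},\qquad \rho(t,z)=h^{-1/2}(t_{j+1}-t)|z-\hat z|^2 .
\]
The function $w-\varphi-\rho$ is at least $m_k$ at $(\hat t,\hat z)$, and less than $m_k$ at time $t_{j+1}$. Its maximum over $[t_j,t_{j+1}]\times\cO$ is thus attained at some $\zeta=(t,z)$ with $t<t_{j+1}$ and $w(\zeta)\ge m_k+\varphi(\zeta)$. In particular $\zeta$ stays in a compact set, on which the space derivatives of $\rho$ are $O(h^{1/2})$. Let $b=0$ if $\zeta$ is on a face, and $b=a$ otherwise. The equation of $w$ and the monotonicity in $y$ give
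\[
G^b\varphi\big(\zeta,m_k+\varphi(\zeta)\big)+h^{-1/2}|z-\hat z|^2\le O(h^{1/2}).
\]
The first term is bounded, so $z-\hat z\to0$ and $\zeta\to\zeta_0$. Passing to the limit along a subsequence, either (c) holds or $G^a\varphi(\zeta_0,\overline u(\zeta_0))\le0$. Since $a$ is arbitrary, $\overline u$ is a relaxed subsolution.

For $\underline u$, use minima and $-\rho$, and take for $a$ a control with $w^{j,a}(\hat t,\hat z)=u_k(\hat t,\hat z)$. This control is constant along a subsequence. All inequalities are reversed, and one such $a$ suffices for (b).
\end{proof}

\subsection{Refining the set of controls}

For completeness we include the passage to unbounded controls, by the monotonicity argument of \cite[Proposition 2.1]{BCR}.

\begin{Corollary}\label{co:n}
Assume (H), and let $v$ be a bounded continuous solution of \eqref{pde}--\eqref{bc} with $K=\R^d$. If $(K_n)$ is an increasing sequence of finite sets with dense union, then $v_{K_n}\to v$ uniformly on compact sets.
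\end{Corollary}

\begin{proof}
Both $v$ and $v_{K_{n+1}}$ are subsolutions of $\cH_{K_n}=0$, so $v\le v_{K_{n+1}}\le v_{K_n}$ by Proposition \ref{pr:comp}. The limit $v_\infty$ is usc and satisfies \eqref{bc}. As a decreasing limit of subsolutions, it is a subsolution of $G^a=0$ for each $a\in\bigcup_nK_n$, see \cite[Section 6]{CIL}. By continuity in $a$, the same holds for all $a\in\R^d$. Proposition \ref{pr:comp} gives $v_\infty\le v$, and Dini's theorem concludes.
\end{proof}

\section{The Black--Scholes model: convergence of the fully discrete scheme}\label{se:fd}

In this section $d=1$, the coefficients $\mu\in\R$ and $\sigma>0$ are constant, and $0\notin K$.

\subsection{Definition of the scheme and main result}

We write the scheme of \cite[Section 3]{BCR} so that the interior and boundary equations take the same form. For $\delta>0$ and $a\in K$, let
\[
N_a:=\Big\lceil\frac{\sigma}{|a|\delta}\Big\rceil,\qquad
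a_\delta:=\sgn(a)\frac{\sigma}{\delta N_a},\qquad
\cG^a:=\delta\Z\times\Big\{0,\frac1{N_a},\dots,1\Big\}.
\]
Then $1/N_a=O(\delta)$ and $a_\delta\to a$ as $\delta\to0$. Consider the step $[t_j,t_{j+1}]$, of length $h=h_j$. To a node $z=(x,p)\in\cG^a$ we attach
\[
b:=\begin{cases}a_\delta&\text{if }0<p<1,\\0&\text{if }p\in\{0,1\},\end{cases}
\qquad z^\pm:=z\pm\delta\Big(1,\frac b\sigma\Big),\qquad
z^\circ:=\Big(x,\,p-\mu h\frac b\sigma\Big).
\]
The points $z^\pm$ are nodes, and $z^\circ\in\delta\Z\times[0,1]$ if $|\mu|h\le\delta$. Let $D^\pm w(z):=w(z^\pm)-w(z)$ and $\mu^\pm:=\max(\pm\mu,0)$. With a Lax--Friedrichs parameter $\theta\in[0,1]$, define
\begin{align*}
\widehat F[w](z,y):={}&-\frac{\mu^+D^+w+\mu^-D^-w}{\delta}
-\Big(\frac{\sigma^2}{2\delta^2}+\frac\theta h\Big)(D^+w+D^-w)\\
&-f\Big(t_j,x,y,\frac{\sigma}{2\delta}(D^+w-D^-w)\Big).
\end{align*}

The approximation $u=v_{K,\pi,\delta}$ is defined on $\pi\times\delta\Z\times[0,1]$ by backward induction.
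\begin{enumerate}
\item Set $u(T,x,p):=pg(x)$.
\item For $j=\kappa-1,\dots,0$ and $a\in K$, let $w^{j,a}\in\ell^\infty(\cG^a)$ solve
\begin{equation}\label{step}
w(z)+h\widehat F[w](z,w(z))=u(t_{j+1},z^\circ),\qquad z\in\cG^a .
\end{equation}
Then set $u(t_j,\cdot):=\min_{a\in K}\cI^aw^{j,a}$, where $\cI^a$ is linear interpolation in $p$.
\end{enumerate}

\begin{Theorem}\label{th:fd}
Assume (H), with $d=1$, constant $\mu$ and $\sigma>0$, and let $K\subset\R\setminus\{0\}$ be finite. Consider any sequence of parameters $(\pi,\delta,\theta)$ such that
\begin{equation}\label{mesh}
0\le\theta\le1,\qquad |\mu|\,|\pi|\le\delta,\qquad |\pi|\to0,\qquad \frac{\delta^2}{\min_jh_j}\to0 .
\end{equation}
Then $v_{K,\pi,\delta}$ is well defined as soon as $L\delta\le\sigma$, and it converges to $v_K$ uniformly on compact sets.
\end{Theorem}

\begin{Remark}
Theorem 3.1 of \cite{BCR} takes $\mu\ge0$ and lets $|\pi|,\delta\to0$ under the conditions
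\[
\delta\le1,\qquad \frac{h_jL}{2\delta}\le\theta<\frac14,\qquad \mu h_j\le\delta\le Mh_j\qquad\text{for all }j,
\]
where $M$ is a constant. These imply \eqref{mesh}, since $\delta^2/h_j\le M\delta$. So Theorem \ref{th:fd} contains that result, and shows that $\theta=0$ is also allowed. Together with Corollary \ref{co:n}, for sets $K_n$ that avoid $0$, it gives $\lim_n\lim_{\pi,\delta}v_{K_n,\pi,\delta}=v$.
\end{Remark}

\subsection{Proof of Theorem \ref{th:fd}}

By \eqref{mesh}, $\delta\to0$, so we may assume $L\delta\le\sigma$. Then $\sigma^2/(2\delta^2)\ge L\sigma/(2\delta)$, and hence
\begin{equation}\label{mono}
\widehat F\text{ is non-increasing in }D^+w\text{ and }D^-w,\text{ and non-decreasing in }y.
\end{equation}

\begin{Lemma}\label{le:step}
If $|u(t_{j+1},\cdot)|\le B$, then \eqref{step} has a unique bounded solution $w$, and $|w|\le B$.
\end{Lemma}

\begin{proof}
The solutions are the fixed points in $\ell^\infty(\cG^a)$ of
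\[
\Phi w(z):=w(z)-\epsilon\big(w(z)+h\widehat F[w](z,w(z))-u(t_{j+1},z^\circ)\big).
\]
By \eqref{mono} and the Lipschitz continuity of $f$, the map $\Phi$ preserves order when $\epsilon\in(0,1)$ is small enough. Also $\Phi(w+c)\le\Phi w+(1-\epsilon)c$ for constants $c\ge0$. Hence $\Phi$ is a contraction. Since $f(t,x,B,0)\le0\le f(t,x,-B,0)$, we have $\Phi(B)\le B$ and $\Phi(-B)\ge-B$. So $\Phi$ preserves the set $\{|w|\le B\}$.
\end{proof}

By induction, the scheme is well defined and all the $w^{j,a}$ are bounded by $|g|_\infty$.

Next, let $\varphi$ be smooth. The differences $D^\pm$ are taken in the direction of $\nabla:=\partial_x+\frac b\sigma\partial_p$. By Taylor's formula, locally uniformly,
\begin{align*}
\varphi(t_j,z)-\varphi(t_{j+1},z^\circ)&=h\Big(-\partial_t\varphi+\mu\frac b\sigma\partial_p\varphi\Big)+O(h^2),\\
\widehat F[\varphi(t_j,\cdot)](z,y)&=-\mu\nabla\varphi-\frac{\sigma^2}2\nabla^2\varphi-f(t_j,x,y,\sigma\nabla\varphi)+O\Big(\delta+\frac{\delta^2}h\Big).
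\end{align*}
Since $\delta^2=o(h)$, it follows that
\begin{equation}\label{taylor}
\varphi(t_j,z)+h\widehat F[\varphi(t_j,\cdot)](z,y)=\varphi(t_{j+1},z^\circ)+hG^b\varphi(t_j,z,y)+o(h).
\end{equation}

Denote the approximations by $u_k$ and their domains by $Q_k$. It remains to check the hypothesis of Proposition \ref{pr:crit}.

\medskip\noindent
1. \emph{The limit $\overline u$ is a relaxed subsolution.} Take $\varphi,\zeta_0,m_k$ as in Lemma \ref{le:max}, and let $(t_j,\hat z)$ be a maximiser of $u_k-\varphi$, so that $j<\kappa$. Fix $a\in K$ and put $w=w^{j,a}$. Let $z$ be a node at which $w-\varphi(t_j,\cdot)$ attains its maximum $m_k'$ over $\cG^a$. Linear interpolation preserves order and has error $O(\delta^2)$ on $\varphi$. Therefore
\begin{equation}\label{interp}
m_k\le\cI^aw(\hat z)-\varphi(t_j,\hat z)\le m_k'+O(\delta^2)=m_k'+o(h).
\end{equation}
In particular $m_k'$ is bounded below, so $z$ stays in a compact set.

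By the choice of $z$, we have $D^\pm w(z)\le D^\pm\varphi(t_j,z)$. Hence \eqref{step} and \eqref{mono} give
\[
u_k(t_{j+1},z^\circ)\ge m_k'+\varphi(t_j,z)+h\widehat F[\varphi(t_j,\cdot)](z,w(z)).
\]
Write $\gamma_k:=G^b\varphi(t_j,z,w(z))$, which is a bounded sequence. The definition of $m_k$, \eqref{taylor} and \eqref{interp} yield
\begin{equation}\label{chain}
m_k\;\ge\;(u_k-\varphi)(t_{j+1},z^\circ)\;\ge\;m_k'+h\gamma_k+o(h)\;\ge\;m_k+h\gamma_k+o(h).
\end{equation}
The two ends of this chain show that $\limsup\gamma_k\le0$. They also show that all four members tend to $m$. By Lemma \ref{le:max}(ii), $(t_{j+1},z^\circ)\to\zeta_0$. Thus
\[
(t_j,z)\to\zeta_0,\qquad w(z)=m_k'+\varphi(t_j,z)\to\overline u(\zeta_0).
\]
If $z$ lies on a face for infinitely many $k$, then $b=0$ for these $k$, and (c) holds in the limit. Otherwise $b=a_\delta\to a$, and $G^a\varphi(\zeta_0,\overline u(\zeta_0))\le0$. Since $a$ is arbitrary, (b) or (c) holds.

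\medskip\noindent
2. \emph{The limit $\underline u$ is a relaxed supersolution.} Replace maxima by minima, and take for $a$ a control with $u_k(t_j,\hat z)=\cI^aw^{j,a}(\hat z)$. This control is constant along a subsequence. The first inequality in \eqref{interp} is now an equality, and all the other inequalities of Step 1 are reversed. So either (c) holds or $G^a\varphi(\zeta_0,\underline u(\zeta_0))\ge0$, and the latter gives (b). \qed

\section{Conclusions}

Both convergence theorems of \cite{BCR} follow from one criterion. For the fully discrete scheme, checking it takes the monotonicity \eqref{mono}, a Taylor expansion of the test function and the chain \eqref{chain}. The boundary condition in $p$ follows from \eqref{sqrt}. The argument is qualitative and gives no rate of convergence.

\section{Appendix: the comparison principle}

The proof below is the usual doubling of variables \cite{CIL}. The strict perturbation that handles unbounded controls follows the idea of \cite[Lemma 3.1]{BC17}.

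We use the Crandall--Ishii lemma \cite[Theorem 3.2]{CIL} in the following form. Let $E\subset\R^N$ be locally compact, let $u_1$ and $-u_2$ be usc on $E$, and let $\Psi$ be smooth. Suppose that $u_1(\cdot)-u_2(\cdot)-\Psi(\cdot,\cdot)$ has a maximum over $E^2$ at $(\zeta_1,\zeta_2)$. Then for each $\epsilon>0$ there are symmetric matrices $A_1,A_2$ such that, at this point,
\begin{gather*}
(D_{\zeta_1}\Psi,A_1)\in\overline J^{2,+}_Eu_1(\zeta_1),\qquad
(-D_{\zeta_2}\Psi,A_2)\in\overline J^{2,-}_Eu_2(\zeta_2),\\
\diag(A_1,-A_2)\le D^2\Psi+\epsilon(D^2\Psi)^2 .
\end{gather*}
Here $\overline J^{2,\pm}_E$ denote the closed second-order semijets relative to $E$. Viscosity inequalities for $\cH_K$ extend to these, because the operators $G^a/(1+|a|^2)$, $a\in\R^d$, are locally equicontinuous.

\begin{Proposition}\label{pr:comp}
Assume (H) and let $0\le\tau<\tau'\le T$. Let $u_1$ be bounded and usc, let $u_2$ be bounded and lsc, and suppose that $u_1\le u_2$ at $t=\tau'$. Then $u_1\le u_2$ everywhere in each of the following cases.
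\begin{enumerate}[(i)]
\item The functions are defined on $[\tau,\tau']\times\cO$, and $u_1\le u_2$ for $p\in\{0,1\}$. For some non-empty, possibly unbounded $K\subset\R^d$, they are respectively a subsolution and a supersolution of $\cH_K=0$ in $E:=[\tau,\tau')\times\R^d\times(0,1)$.
\item The functions are defined on $[\tau,\tau']\times\R^d$, and are respectively a subsolution and a supersolution of $G^0=0$ in $[\tau,\tau')\times\R^d$.
\end{enumerate}
\end{Proposition}

\begin{proof}
We prove (i). For (ii), take $K=\{0\}$ and delete the variable $p$.

\smallskip\noindent
1. Let $\chi=e^{-\lambda t}(2+|x|^2-p^2)$. Since $\mu$ and $\sigma$ have linear growth, for $\lambda$ large and all $a\in\R^d$,
\begin{multline*}
-\partial_t\chi-\mu\cdot D_x\chi-\tfrac12\Tr[\Sigma_a^\top D_z^2\chi\,\Sigma_a]-L|\Sigma_a^\top D_z\chi|\\
\ge e^{-\lambda t}\big((\lambda-C)(1+|x|^2)+|a|^2-2L|a|\big)\ge c(1+|a|^2),
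\end{multline*}
where $c=e^{-\lambda T}/2$. For $\eta>0$, the function $\tilde u=u_1-\eta\chi$ is therefore a subsolution of $\cH_K+c\eta=0$. It is enough to prove $\tilde u\le u_2$. Suppose instead that $\max(\tilde u-u_2)>0$. Every maximiser then lies in $E$.

\smallskip\noindent
2. For $l\ge k\geq1$, let $\zeta_i=(t_i,z_i)$, $i=1,2$, maximise
\[
\tilde u(\zeta_1)-u_2(\zeta_2)-\tfrac k2|z_1-z_2|^2-\tfrac l2|t_1-t_2|^2 .
\]
These points stay bounded, $\tilde u(\zeta_1)>u_2(\zeta_2)$, and $|t_1-t_2|^2\le C/l$. Along any sequence $l\ge k\to\infty$, semi-continuity shows that their cluster points maximise $\tilde u-u_2$ and that $k|z_1-z_2|^2\to0$. In particular $\zeta_1,\zeta_2\in E$ for large $k$.

Apply the Crandall--Ishii lemma with $\epsilon=1/k$. The two jets have the same time derivative and the same space gradient $q=k(z_1-z_2)$. The space blocks of their Hessians satisfy
\[
\xi_1^\top A_1\xi_1-\xi_2^\top A_2\xi_2\le3k|\xi_1-\xi_2|^2,\qquad \xi_1,\xi_2\in\R^{d+1}.
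\]
Take for $\xi_i$ the columns of $\Sigma_a(x_i)$, and note that $\Sigma_a(x_1)-\Sigma_a(x_2)$ does not depend on $a$. Subtracting the two viscosity inequalities and using (H), we get
\begin{multline*}
c\eta\le C\big(k|z_1-z_2|^2+|z_1-z_2|\big)\\
+\sup_{a\in K}\frac{\big|f(t_1,x_2,u_2(\zeta_2),\Sigma_a(x_2)^\top q)-f(t_2,x_2,u_2(\zeta_2),\Sigma_a(x_2)^\top q)\big|}{1+|a|^2}.
\end{multline*}
For fixed $k$, $q$ is bounded, and $f$ is continuous with linear growth. So the supremum tends to $0$ as $l\to\infty$. Choose $l=l(k)$ so that it is at most $1/k$, and let $k\to\infty$. This gives $c\eta\le0$, a contradiction.
\end{proof}

\end{document}
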